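# A Direct Proof of NP-Hardness for Bilevel Mean-Semideviation and Average-Value-at-Risk Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multistage stochastic program with a time-inconsistent risk measure can be made consistent by requiring each later decision to be optimal for its own recourse problem. Eckstein, Eskandani, and Fan proved that the resulting three-stage linear models on finite probability spaces are $\mathcal{NP}$-hard for mean-semideviation with any rational weight $\gamma\in(0,1]$, and for average value at risk with any rational level $\alpha\in(0,1)$. Their proof passes through two auxiliary classes of bilevel programs and ends with a separate construction for each measure.

This paper proves the same theorem by one direct reduction from 3-satisfiability. The only work specific to a risk measure is to evaluate it, conditionally and unconditionally, on one random variable with three outcomes. The proof also gives strong $\mathcal{NP}$-hardness.

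A separate argument extends the conclusion to every law-invariant coherent risk measure defined on all finitely supported distributions, except the expected value and the worst outcome.

## 1 Introduction

Coherent risk measures (Artzner et al. 1999) express risk aversion while keeping an optimization model convex. When information arrives in stages, however, a plan that minimizes the risk of the total cost at the outset may fail to minimize the conditional risk later. One remedy is a nested objective (Ruszczyński 2010), which generally sacrifices law invariance with respect to the total cost (Kupper and Schachermayer 2009, Shapiro 2012). Eckstein et al. (2014) proposed instead to keep the objective and admit only plans that are optimal in every recourse problem. With three stages and linear data, this gives the class they call *bilevel risk programming*, $\mathrm{BLRP}(\rho)$.

Their main complexity theorem (Propositions 17 and 19, with Corollaries 18 and 20) says that $\mathrm{BLRP}(\rho)$ is $\mathcal{NP}$-hard when $\rho$ is the mean-semideviation $\mathrm{MSD}_\gamma$, for each rational $\gamma\in(0,1]$, or the average value at risk $\mathrm{AVaR}_\alpha$, for each rational $\alpha\in(0,1)$. Their argument reduces number partition to "oppositional" bilevel programming, and that in turn to "block-scaled" bilevel programming. It then embeds the block-scaled problem in a scenario tree, once for each measure, using large instance-dependent costs to keep the outcomes in a known order. We know of no shorter proof in the literature.

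Here we avoid both intermediate classes and the large costs by making the total cost a nonnegative multiple $tV$ of one fixed random variable. Suppose $V$ vanishes outside a scenario $S_1$, has negative risk given $S_1$, and has positive risk overall. By positive homogeneity, the decision maker wants $t$ small at the first stage and large once $S_1$ occurs. This opposition is enough to encode satisfiability.

Several ingredients come from earlier work. The three-outcome tree is that of Eckstein et al. (2014), who also noted preference reversals as a consequence of their reductions. Forcing integrality through a follower who computes $\min\{x_i,1-x_i\}$ is a standard device, which appears in their Proposition 15; see also Hansen et al. (1992), Audet et al. (1997), and Marcotte and Savard (2005) for this style of reduction. A variable such as $V$ violates what is called weak acceptance consistency (Weber 2006, Acciaio and Penner 2011), and Artzner et al. (2007) exhibited such a violation for AVaR. The contribution here is to use one such variable as the entire cost structure of the reduction.

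Section 2 defines the problem class. Section 3 gives the reduction and Section 4 supplies $V$ for the two measures, completing the proof. The only outside result used is the $\mathcal{NP}$-completeness of 3-satisfiability. Section 5, which is not needed for that proof, treats other law-invariant coherent measures, and Section 6 concludes.

## 2 Risk Measures and Problem Setting

All probability spaces are finite, all outcomes have positive probability, and random variables represent costs.

**Definition 1** (RISK-MEASURE RULES) *A* law-invariant coherent rule *$\rho$ assigns a real number $\rho(Z)$, depending only on the distribution of $Z$, to every random variable $Z$ on every finite probability space. On each such space it satisfies:*

- **Monotonicity:** $\rho(Z)\le\rho(W)$ *when* $Z\le W$.
- **Subadditivity:** $\rho(Z+W)\le\rho(Z)+\rho(W)$.
- **Positive homogeneity:** $\rho(tZ)=t\rho(Z)$ *for* $t\ge0$.
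- **Translation equivariance:** $\rho(Z+t)=\rho(Z)+t$ *for* $t\in\mathbb R$.

We write $\rho(Z\mid S)$ for the rule applied to the distribution of $Z$ given the event $S$. The two families of main interest are

$$\mathrm{MSD}_\gamma(Z)=\mathbb E[Z]+\gamma\,\mathbb E\big[[Z-\mathbb E[Z]]_+\big],\qquad \gamma\in(0,1],\tag{1}$$

$$\mathrm{AVaR}_\alpha(Z)=\frac1\alpha\int_{1-\alpha}^1F_Z^{-1}(\nu)\,d\nu,\qquad \alpha\in(0,1),\tag{2}$$

where $F_Z^{-1}$ is the quantile function. Thus $\mathrm{AVaR}_\alpha$ averages $Z$ over its highest-cost probability mass $\alpha$. Sections 3 and 4 use no axiom except positive homogeneity, which is evident from (1) and (2).

A three-stage model has an outcome set $\Omega$ and a partition $\mathcal E_2$ of $\Omega$ into *scenarios*. A vector $x$ is chosen first, then $y(S)$ once the scenario $S$ is known, and finally $z(\omega)$ once the outcome $\omega$ is known. The total cost is

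$$Z(\omega)=c_1^\top x+c_2(S)^\top y(S)+c_3(\omega)^\top z(\omega),\qquad \omega\in S\in\mathcal E_2 .$$

Given $x$, the *recourse problem* for $S$, in the variables $y(S)$ and $z(\omega)$, $\omega\in S$, is

$$\begin{array}{ll}\min&\rho(Z-c_1^\top x\mid S)\\ \mathrm{ST}&A_{21}(S)x+A_{22}(S)y(S)\le b_2(S)\\ &A_{31}(\omega)x+A_{32}(\omega)y(S)+A_{33}(\omega)z(\omega)\le b_3(\omega)\quad\forall\,\omega\in S.\end{array}\tag{3}$$

The top-level problem, in all the variables, is

$$\begin{array}{ll}\min&\rho(Z)\\ \mathrm{ST}&A_{11}x\le b_1\\ &\big(y(S),(z(\omega))_{\omega\in S}\big)\text{ is optimal for (3)}\quad\forall\,S\in\mathcal E_2.\end{array}\tag{4}$$

Up to notation, the following is the class defined by Eckstein et al. (2014, Section 4).

> **Problem Class** $\mathrm{BLRP}(\rho)$**: Bilevel Risk Programming**
>
> **Parameter:** A rule $\rho$ as in Definition 1.
>
> **Input:** $\Omega$, $\mathcal E_2$, the outcome probabilities, and the vectors and matrices above, all rational.
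>
> **Output:** An optimal solution of (4).

In the variants $\mathrm{BLRP}(\mathrm{MSD}_{(0,1]})$ and $\mathrm{BLRP}(\mathrm{AVaR}_{(0,1)})$, the rational parameter $\gamma$ or $\alpha$ is part of the input.

## 3 A Direct Reduction from Satisfiability

For rational $p,q\in(0,1)$, let $T(p,q)$ be the tree with scenarios $S_1=\{\omega_1,\omega_2\}$ and $S_2=\{\omega_3\}$, in which

$$\mathrm P\{S_1\}=p,\qquad \mathrm P\{\omega_1\mid S_1\}=q.$$

We write a random variable on this tree as the triple of its values at $\omega_1,\omega_2,\omega_3$.

**Definition 2** (SIGN REVERSAL) *A* sign reversal *for $\rho$ is a tree $T(p,q)$ together with a rational triple $V=(v_1,v_2,0)$ such that*

$$\rho(V\mid S_1)<0<\rho(V).$$

We reduce from the following $\mathcal{NP}$-complete problem (Garey and Johnson 1979).

> **Problem Class** 3SAT**: 3-Satisfiability**
>
> **Input:** A list of clauses, each a disjunction of three literals in the Boolean variables $\xi_1,\dots,\xi_n$.
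>
> **Output:** Whether some truth assignment satisfies all the clauses.

Given a sign reversal and an instance of 3SAT, build the following model on $T(p,q)$.

- **Stage one** chooses $x\in[0,1]^n$ at no cost. Reading $\xi_i$ as $x_i$ and its negation as $1-x_i$, we require the three literals of each clause to sum to at least $1$. Call the resulting polytope $Q$. It contains $(\frac12,\dots,\frac12)$, and its binary points are exactly the satisfying assignments.
- **Stage two**, in either scenario, chooses $y\in\mathbb R^n$ at no cost, subject to $0\le y_i\le x_i$ and $y_i\le1-x_i$ for all $i$.
- **Stage three**, in outcome $\omega$, has one variable $z$, the constraint $z=\sum_i y_i$, and the cost $V(\omega)z$.

**Proposition 3** *If $\rho$ has a sign reversal, then $\mathrm{BLRP}(\rho)$ is strongly $\mathcal{NP}$-hard, even with three outcomes and two scenarios.*

*Proof.* Fix $x\in Q$ and let $d(x)=\sum_i\min\{x_i,1-x_i\}$. The feasible values of $t=\sum_iy_i(S_1)$ form the interval $[0,d(x)]$. Because $V(\omega_3)=0$, every feasible decision in $S_2$ is optimal there, and the total cost is $Z=tV$ in all three outcomes.

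The recourse objective in $S_1$ is therefore $t\,\rho(V\mid S_1)$. Its coefficient is negative, so a recourse decision is optimal exactly when $t=d(x)$. The top-level objective is then $d(x)\rho(V)$. Since $\rho(V)>0$, problem (4) amounts to minimizing $d$ over $Q$, and the minimum is attained because $Q$ is nonempty and compact.

On $Q$ we have $d\ge0$, with equality exactly at the binary points. Hence the clauses are satisfiable if and only if the vector $x$ in any given optimal solution is binary.

The model has polynomial size, and its numerical data come from a finite set that depends only on the fixed sign reversal. The hardness is therefore strong. □

## 4 Complexity of Bilevel MSD and AVaR Models

It remains to write down one sign reversal for each measure.

**Proposition 4** *For each rational $\gamma\in(0,1]$, $\mathrm{BLRP}(\mathrm{MSD}_\gamma)$ is strongly $\mathcal{NP}$-hard, even with three outcomes and two scenarios.*

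*Proof.* Take $p=q=\frac12$ and $V=(3-2\gamma,\,-3-\gamma,\,0)$. Given $S_1$, the mean of $V$ is $-\frac{3\gamma}2$, which is exceeded only at $\omega_1$. Unconditionally, the mean is $-\frac{3\gamma}4$, which is exceeded at $\omega_1$ and $\omega_3$. Thus (1) gives

$$\begin{aligned}\mathrm{MSD}_\gamma(V\mid S_1)&=-\tfrac{3\gamma}2+\gamma\cdot\tfrac12\big(3-\tfrac\gamma2\big)=-\tfrac{\gamma^2}4<0,\\ \mathrm{MSD}_\gamma(V)&=-\tfrac{3\gamma}4+\gamma\Big(\tfrac14\big(3-\tfrac{5\gamma}4\big)+\tfrac12\cdot\tfrac{3\gamma}4\Big)=\tfrac{\gamma^2}{16}>0.\end{aligned}$$

Proposition 3 now applies. □

**Proposition 5** *For each rational $\alpha\in(0,1)$, $\mathrm{BLRP}(\mathrm{AVaR}_\alpha)$ is strongly $\mathcal{NP}$-hard, even with three outcomes and two scenarios.*

*Proof.* Take $p=1-\alpha$, $q=\alpha/3$, and $V=(1,-1,0)$. Given $S_1$, the highest-cost mass $\alpha$ consists of $\alpha/3$ at the value $1$ and $2\alpha/3$ at $-1$. Unconditionally, it consists of $(1-\alpha)\alpha/3$ at $1$ and the remainder at $0$, because $\mathrm P\{\omega_3\}=\alpha$. Thus (2) gives

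$$\mathrm{AVaR}_\alpha(V\mid S_1)=-\tfrac13<0,\qquad \mathrm{AVaR}_\alpha(V)=\tfrac{1-\alpha}3>0.$$

Proposition 3 again applies. □

**Corollary 6** *$\mathrm{BLRP}(\mathrm{MSD}_{(0,1]})$ and $\mathrm{BLRP}(\mathrm{AVaR}_{(0,1)})$ are strongly $\mathcal{NP}$-hard.*

*Proof.* Restrict the input to $\gamma=\frac12$ or $\alpha=\frac12$, respectively. □

This completes the proof of the theorem of Eckstein et al.

## 5 Complexity of Other Bilevel Risk Models

Eckstein et al. (2014, Section 9) conjectured that their theorem extends to risk measures with a polyhedral dual form. We now show that it extends to every rule in Definition 1, polyhedral or not, apart from the expected value $\mathbb E$ and the worst outcome $\operatorname{ess\,sup}$. For this purpose we add a fixed random cost to the construction.

**Definition 7** (CONFLICT) *A* conflict *for $\rho$ is a tree $T(p,q)$ together with rational triples $U$ and $V$, where $V(\omega_3)=0$, such that for $t\in[0,1]$ the function $\rho(U+tV\mid S_1)$ is strictly decreasing and $\rho(U+tV)$ is strictly increasing.*

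**Proposition 8** *If $\rho$ has a conflict, then $\mathrm{BLRP}(\rho)$ is strongly $\mathcal{NP}$-hard, even with three outcomes and two scenarios.*

*Proof.* In stage three of the model of Section 3, change the constraint to $nz=\sum_iy_i$, and add a variable fixed at $1$ with cost $U(\omega)$. The total cost becomes $U+tV$, where $t=\frac1n\sum_iy_i(S_1)$ ranges over $[0,d(x)/n]\subseteq[0,1]$. Optimal recourse gives $t=d(x)/n$, so the top-level objective is a strictly increasing function of $d(x)$. The rest of the proof of Proposition 3 is unchanged. □

The next two results show that almost every rule has a conflict. They are elementary relatives of the rigidity theorems of Kupper and Schachermayer (2009) and Shapiro (2012), which we do not invoke; see also the two-period version of Beiglböck et al. (2026).

Let $h(r)$ be the risk of the indicator of an event of probability $r$. Applying the axioms to indicators shows that $h$ is nondecreasing, that $h(0)=0$ and $h(1)=1$, and that $h(r+s)\le h(r)+h(s)$ when $r+s\le1$. Moreover, if $Z$ equals $u_1$ with probability $r$ and $u_2\le u_1$ otherwise, then

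$$\rho(Z)=u_2+(u_1-u_2)h(r).\tag{5}$$

**Proposition 9** *If $\rho$ has no conflict, then for all rational $p,q\in(0,1)$,*

$$h(pq)=h(p)h(q),\qquad h(p+q-pq)=h(p)+h(q)-h(p)h(q).\tag{6}$$

*Proof.* Work on $T(p,q)$, fix $c\in\{0,1\}$, and let $H=\{(u_1,u_2,c):u_1\ge u_2\}$. By (5), the function $g=\rho(\,\cdot\mid S_1)$ is affine on $H$. The function $\rho$ is convex and finite on $\mathbb R^3$, hence continuous. We claim that points of $H$ with equal values of $g$ have equal values of $\rho$.

Suppose instead that $Y,W\in H$ satisfy $g(W)=g(Y)$ and $\rho(W)>\rho(Y)$. Lowering the first two coordinates of $W$ by the same small amount gives

$$g(W)<g(Y),\qquad\rho(W)>\rho(Y).$$

These strict inequalities persist when $Y$ and $W$ are moved to nearby rational points of $H$. Now choose a rational point $U\ne W$ on the segment from $Y$ to $W$, close enough to $W$ that $\rho(U)>\rho(Y)$. From $U$ to $W$, the affine function $g$ strictly decreases, while convexity forces $\rho$ to strictly increase. So $U$ and $V=W-U$ form a conflict, and this contradiction proves the claim.

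Both $(1,0,c)$ and $(h(q),h(q),c)$ have $g=h(q)$, so their risks agree. Evaluating them by (5) with $c=0$ gives $h(pq)=h(q)h(p)$. With $c=1$, it gives

$$h(pq+1-p)=h(q)+\big(1-h(q)\big)h(1-p).$$

Replacing $p$ by $1-p$ yields the second identity in (6). □

**Proposition 10** *If $\rho$ is a rule as in Definition 1 other than $\mathbb E$ and $\operatorname{ess\,sup}$, then $\mathrm{BLRP}(\rho)$ is strongly $\mathcal{NP}$-hard, even with three outcomes and two scenarios.*

*Proof.* By Proposition 8, it suffices to show that a rule with no conflict is $\mathbb E$ or $\operatorname{ess\,sup}$. Put $a=h(\frac12)$ and $b=h(\frac23)$. Then $b\ge a\ge\frac12$, since $1=h(1)\le2a$. From (6) we have $h(\frac13)=ab$ and $h(\frac34)=2a-a^2$, and hence

$$b=h\big(\tfrac12+\tfrac13-\tfrac16\big)=a+ab-a^2b,\qquad a=h\big(\tfrac23\cdot\tfrac34\big)=b(2a-a^2).$$

The first equation says $a=b(1-a+a^2)$. Comparing it with the second and cancelling $b$ gives $2a^2-3a+1=0$, so $a=1$ or $a=\frac12$. Also, (6) gives $h(2^{-k})=a^k$ for all $k\ge1$. Let $Z$ be any random variable, with minimum $m$ and maximum $M$.

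If $a=1$, monotonicity gives $h(r)=1$ for all $r>0$. Then

$$M\ge\rho(Z)\ge\rho\big(m+(M-m)\mathbf 1_{\{Z=M\}}\big)=M,$$

so $\rho=\operatorname{ess\,sup}$.

If $a=\frac12$, monotonicity and subadditivity give $h(r)\le\lceil2^kr\rceil2^{-k}$ for all $k$, so $h(r)\le r$. Writing $Z=m+\sum_\omega(Z(\omega)-m)\mathbf 1_{\{\omega\}}$, we obtain

$$\rho(Z)\le m+\sum_\omega\big(Z(\omega)-m\big)h\big(\mathrm P\{\omega\}\big)\le\mathbb E[Z].$$

The same bound for $-Z$ gives $0=\rho(0)\le\rho(Z)+\rho(-Z)\le\rho(Z)-\mathbb E[Z]$. Hence $\rho=\mathbb E$. □

The reduction never evaluates $\rho$. Since $\rho$ is fixed, the finitely many rational numbers describing a conflict are constants of the reduction, and no computability assumption on $\rho$ is needed.

## 6 Concluding Remarks

The two exceptions in Proposition 10 cannot be removed unless $\mathcal P=\mathcal{NP}$. For both of them, $\rho(Z)$ is a nondecreasing function of the values $\rho(Z\mid S)$, so reoptimizing the recourse decisions never raises the top-level objective. An instance that has an optimal solution can therefore be solved by linear programming. First solve (4) with optimality in (3) relaxed to feasibility, and then solve each problem (3) at the resulting $x$.

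The hard instances of Section 3 are very restricted. All variables are bounded, every feasible first-stage decision has feasible recourse, and the only random datum is one third-stage cost coefficient. Ties in the recourse problems do not affect the total cost, so the proof also covers pessimistic tie-breaking.

Finally, the optimal value of these instances is zero when the clauses are satisfiable and positive otherwise. Thus, for the measures of Propositions 4 and 5, no polynomial-time algorithm can guarantee a feasible solution within any finite factor of the optimum unless $\mathcal P=\mathcal{NP}$, even on instances with nonnegative optimal value.
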